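# Optimal nonexact oracle inequalities for classes without an envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lecué and Mendelson proved a nonexact oracle inequality for empirical risk minimization (ERM) over classes with a subexponential envelope. Its residual term is a fixed point of the localized empirical process. We modify ERM by clipping the increments of the square root of the loss along a chain. For every nonnegative loss, with no envelope or Bernstein condition, the fixed point is then replaced by the smaller of $\epsilon$ times that fixed point and a deterministic chaining term.

For bounded losses whose square roots have $L_p$-entropy $u^{-\alpha}$, this gives the rate $n^{-\min\{p/(p+\alpha),\,2/\alpha\}}$, apart from critical exponents. We prove that the bound is optimal in both $n$ and $\epsilon$, whereas ERM may have constant risk. For prediction with an $\ell_1$ criterion and the $L_q$-loss, we find the optimal residual term, logarithms included, under assumptions on individual covariates only.

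## 1. Introduction and main results

Let $Z_1,\dots,Z_n$ be an independent sample from $P$, with empirical measure $P_n$. Each element $f$ of a model $F$ has a loss function $\ell_f\ge0$ and a risk $R(f)=P\ell_f$. Put $R^*=\inf_FR$. To avoid measurability questions we take $F$ countable. A procedure $\hat f$ satisfies a *nonexact oracle inequality* with residual term $\rho$ if $R(\hat f)\le(1+\epsilon)R^*+\rho$ with high probability.

For a class $G$, write $\|P_n-P\|_G=\sup_G|P_ng-Pg|$ and
$$V(G)_\lambda=\{ug:\ 0\le u\le1,\ g\in G,\ P(ug)\le\lambda\}.$$
Let $\ell_F=\{\ell_f:f\in F\}$, and let $\lambda^*_\epsilon>0$ satisfy
$$\mathbb E\|P_n-P\|_{V(\ell_F)_{\lambda^*_\epsilon}}\le(\epsilon/4)\lambda^*_\epsilon,$$
with $\lambda_\epsilon^*=\infty$ if there is no such number. The main theorem of Lecué and Mendelson [8, Theorem A] assumes that $P\ell_f^2\le B_nP\ell_f+B_n^2/n$ on $F$. It states that, with probability at least $1-8e^{-x}$,
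$$R(\hat f^{\rm ERM})\le(1+3\epsilon)R^*+\max\Big\{\lambda^*_\epsilon,\ c\,\frac{(b_n+B_n/\epsilon)x}{\epsilon n}\Big\},\tag{1.1}$$
where $b_n=\|\max_{i\le n}\sup_F\ell_f(Z_i)\|_{\psi_1}$ measures the envelope. They point out that an unbounded theory should instead rest on assumptions about individual functions.

The envelope enters (1.1) twice. Its visible contribution, $b_n$, can be removed by truncation. It is also hidden in $\lambda^*_\epsilon$, because the supremum defining that quantity can select functions that behave atypically on the sample. This second effect is a real defect of ERM. We show how to avoid it, and we determine the best residual terms that then become possible.

### 1.1. Empirical risk minimization with clipped increments

Fix a level $B>0$ and set
$$a_f=(\ell_f\wedge B)^{1/2},\qquad \tau=\sup_{f\in F}P(\ell_f-B)_+.$$
Call a function $U$ *$(t,r)$-bounded* if $P\,U^2\mathbf 1_{\{|U|>r\}}\le tr^2$.

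**Assumption 1.1.** We are given a pseudometric $D$ on $F$ and a nonincreasing function $M:(0,1]\to(0,\infty)$ such that $a_f-a_g$ is $(t,M(t)D(f,g))$-bounded for all $f,g\in F$ and $t\in(0,1]$.

This excludes no problem: $M\equiv1$ and $D(f,g)=\sqrt B\,\mathbf 1_{\{f\ne g\}}$ always qualify. Its purpose is to record what is known about single increments. If $\|a_f-a_g\|_{L_p}\le D(f,g)$ with $p\ge2$, one may take $M(t)=t^{-1/p}$. If $\|a_f-a_g\|_{\psi_\nu}\le D(f,g)$, one may take $M(t)=c_\nu\log^{1/\nu}(e/t)$.

Let $1\le x\le n$ and $0<\delta\le1$. Put
$$s_0=\lceil\log_2x\rceil,\qquad s_1=\lceil\log_2n\rceil,\qquad \delta_s=\min\{1,\max(\delta,2^s/n)\}.$$
Choose nonempty sets $T_s\subset F$ with $|T_s|\le2^{2^s}$, and let $\pi_sf$ be a point of $T_s$ nearest to $f$. Define
$$\Gamma=\sup_{f\in F}\sum_{s=s_0}^{s_1}2^{s/2}M(\delta_s)D(f,T_s),\qquad \omega=\frac{\Gamma^2}{\epsilon n}+\epsilon\delta B.$$
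The sets can be chosen so that $\Gamma\lesssim M(\delta)\gamma_2(F,D)$, where $\gamma_2$ is Talagrand's functional [17].

Write $[u]_r=\max\{-r,\min(u,r)\}$. For $s_0<s\le s_1$, let
$$\Delta_sf=a_{\pi_sf}-a_{\pi_{s-1}f},\qquad r_s(f)=M(\delta_s)D(\pi_sf,\pi_{s-1}f),\qquad k_s=\max\{1,(n\delta/2^s)^{1/2}\}.$$
Let $\tilde a_f$ be the pointwise projection onto $[0,\sqrt B]$ of
$$a_{\pi_{s_0}f}+\sum_{s_0<s\le s_1}[\Delta_sf]_{k_sr_s(f)}.$$
The procedure $\hat f\in F$ minimizes, up to an error $B/n$, the criterion
$$C_n(f)=\max\{P_n(\ell_f\wedge B),\ P_n\tilde a_f^2-106\,\omega\}.\tag{1.2}$$

**Theorem A.** *There are absolute constants $c_0,\epsilon_0>0$ such that, under Assumption 1.1 and for $0<\epsilon\le\epsilon_0$, with probability at least $1-4e^{-x}$,*
$$R(\hat f)\le(1+c_0\epsilon)R^*+c_0\min\Big\{\epsilon\lambda^*_\epsilon,\ \frac{\Gamma^2}{\epsilon n}+\epsilon\delta B\Big\}+c_0\Big(\tau+\frac{Bx}{\epsilon n}\Big).$$

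To compare this with (1.1), note that $nP(\sup_F\ell_f>u)\le4e^{-u/b_n}$ for $u\ge2b_n$. Hence $B=2b_n$ gives $\tau\le b_n/n$. Even with the trivial metric, the residual term is at most $c(\epsilon\lambda^*_\epsilon+b_nx/(\epsilon n))$, and $B_n$ does not appear. If only $\sup_F\|\ell_f\|_{\psi_1}\le K$ is assumed, then $B=K\log(en)$ gives $\tau\le K/n$.

That part of the theorem uses standard localization, as in [2, 8]. The main contribution is the second entry of the minimum, which involves no empirical process. It can tend to zero in problems where ERM does not learn at all.

The small-ball method [11] also dispenses with envelopes, and its extension [12] covers classes bounded in $L_p$. Both rely on Rademacher averages of the model. The optimistic rates of [16] use worst-case Rademacher averages and bounded losses. Theorem B(3) below shows that no analysis of ERM can give Theorem A.

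Closest in spirit is the work of Bartl and Mendelson [1], continued in [21]. They use information on distances inside the procedure to avoid Rademacher averages. The results of [1] concern the squared loss, convex models and equivalence of moments, none of which is needed here. Truncating the links of a chain is a classical proof device [13]. Our analysis of the clipped class adapts Rudelson's method [15], which is also used in [8].

### 1.2. The optimal residual term under $L_p$-entropy

Let $2\le p\le\infty$ and $\alpha>0$. In a *$(p,\alpha)$-problem*, losses take values in $[0,1]$ and we are given a pseudometric $D$ with
$$\|\sqrt{\ell_f}-\sqrt{\ell_g}\|_{L_p(P)}\le D(f,g),\qquad \log N(F,D,u)\le u^{-\alpha}\quad(u>0).$$
Here $N$ is the covering number by closed balls centered in $F$. For the squared loss, the first condition holds whenever $\|f-g\|_{L_p}\le D(f,g)$. Put $\kappa=\max(2,\alpha)$ and
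$$\rho_n(\epsilon)=\begin{cases}\epsilon\,(n\epsilon^\kappa)^{-p/(p+\alpha)}&\text{if }1/p+1/\alpha>1/2,\\[2pt] \epsilon^{-1}n^{-2/\alpha}&\text{if }1/p+1/\alpha<1/2,\end{cases}$$
where $p/(p+\alpha)=1$ when $p=\infty$.

**Theorem B.** *Suppose that $\alpha\ne2$, $1/p+1/\alpha\neq1/2$, $0<\epsilon\le1/16$ and $n\epsilon^\kappa\ge1$. There are $c,C>0$, depending only on $p$ and $\alpha$, with the following properties.*

1. *In every $(p,\alpha)$-problem and for $1\le x\le n$, the procedure (1.2) with suitable parameters satisfies, with probability at least $1-4e^{-x}$,*
$$R(\hat f)\le(1+\epsilon)R^*+C\Big(\rho_n(\epsilon)+\frac{x}{\epsilon n}\Big).$$
2. *There are $F$, $D$ and a finite family of distributions, each defining a $(p,\alpha)$-problem for the squared loss, such that every procedure with values in $F$ has $R(\hat f)\ge(1+\epsilon)R^*+c\rho_n(\epsilon)$ with probability at least $1/7$ under one of them.*
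3. *If $p<\infty$, there is a $(p,\alpha)$-problem with $R^*\le n^{-2}$ in which, for every sample, every empirical risk minimizer has risk at least $1/2$.*

For fixed $\epsilon$, the exponents at the two endpoints are familiar. At $p=2$ the rate is $n^{-2/(2+\alpha)}$, as for estimators built on a net [14, 20]. At $p=\infty$ it is $n^{-\min(1,2/\alpha)}$, which for regression follows from [16] up to logarithms. For $2<p<\infty$, the usual analysis of a net still gives only $n^{-2/(2+\alpha)}$. Theorem B gains a power of $n$ throughout this range. To our knowledge these rates, and the transition at $1/p+1/\alpha=1/2$, are new.

### 1.3. The $\ell_1$ criterion

Let $Z=(X,Y)\in\mathbb R^d\times\mathbb R$ and $q\ge2$. Put $R^{(q)}(f)=\mathbb E|Y-f(X)|^q$, and write $R^{(q)}(\beta)$ when $f=\langle\cdot,\beta\rangle$. Denote the coordinates of $X$ by $X^j$.

If $Y$ and $\|X\|_\infty$ have $\psi_q$ norm at most $K$, then [8, Theorem C] gives regularized ERM a residual term of order
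$$K^q(\log n)^{(4q-2)/q}(\log d)^2(x+\log n)\frac{1+\|\beta\|_1^q}{\epsilon^2n}.\tag{1.3}$$
Convexity of the loss allows us to clip the covariates themselves, with no chain. For $x\ge1$, set $L=x+\log(2d)+\log\log(3n)$.

**Theorem C.** *Let $b,M>0$ and $0<\delta\le1$. The positive constants $c,C,\epsilon_q$ below depend only on $q$.*

1. *There is a procedure $\hat f$, depending only on $q,b,M$, with the following property. If every $X^j$ is $(\delta,M)$-bounded, then with probability at least $1-e^{-x}$, for all $\beta\in\mathbb R^d$ and $0<\epsilon\le1$,*
$$R^{(q)}(\hat f)\le(1+\epsilon)R^{(q)}(\beta)+C\Big(\frac{b^{q-2}(b+M\|\beta\|_1)^2L}{\epsilon n}+\epsilon\delta b^q+\mathbb E|Y|^q\mathbf 1_{\{|Y|>b\}}\Big).$$
2. *Suppose that $\epsilon\le\epsilon_q$, $d\ge n^2$, $rM\ge b$ and $\epsilon\delta n\ge1$. For every procedure there is a distribution such that $\|X\|_\infty\le M$, $|Y|\le b$, $P((X,Y)\ne0)\le\delta$ and, with probability at least $1/7$,*
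$$R^{(q)}(\hat f)\ge(1+\epsilon)\inf_{\|\beta\|_1\le r}R^{(q)}(\beta)+c\min\Big\{\frac{b^{q-2}M^2r^2\log d}{\epsilon n},\ \epsilon\delta b^q\Big\}.$$

**Corollary 1.2.** *The following residual terms are attainable with probability at least $1-e^{-x}$.*

*(i) If $\|Y\|_{\psi_\nu}\le K$ and $\max_j\|X^j\|_{\psi_\nu}\le K$ for some $\nu\ge1$, the residual term at $\beta$ is*
$$C_{q,\nu}K^q\log^{q/\nu}(en)\,\frac{(1+\|\beta\|_1)^2L}{\epsilon n}.$$

*(ii) If $|Y|\le1$ and $\max_j\mathbb E|X^j|^p\le1$ for some $2\le p<\infty$, and if $r\ge1$ and $r^2L\le\epsilon^2n$, the residual term on $\{\|\beta\|_1\le r\}$ is*
$$C_q\,\epsilon\Big(\frac{r^2L}{\epsilon^2n}\Big)^{p/(p+2)}.$$

*For fixed $x\geq2$, $\epsilon\le\epsilon_q$ and $d\ge n^2$, both are optimal up to constants on $\ell_1$ balls of radius $r\ge1$. In (i), optimality is asserted for $r^2\log d\le\epsilon^2\sqrt n$, and it holds even if $\|X\|_\infty$ has $\psi_\nu$ norm at most $K$.*

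Taking $\nu=q$ identifies the optimal replacement for (1.3) under its own hypotheses. It has one factor $\log n$, one factor $\log d$, the first power of $1/\epsilon$, and the square of $\|\beta\|_1$ for every $q$. Our predictor takes values in $[-b,b]$ and is not linear.

For bounded data and a fixed radius, the order $r^2\log d/(\epsilon n)$ is known from online learning [7, 16]. Reducing to that case through $\|X\|_\infty$ costs a power of $\log d$ in (i) and a power of $d$ in (ii). Our procedure combines defensive forecasting [19], the product update of [4], and truncation of covariates as in [6].

Throughout, $c$ and $C$ may change from line to line, and $u\lesssim v$ means $u\le Cv$. Constants are absolute in Sections 2 and 3. They may depend on $(p,\alpha)$ in Section 4 and on $(q,\nu)$ in Section 5.

## 2. Preliminaries to the proofs

We assume that $0<\epsilon\le1$ and $\tau<\infty$, and write $\theta=Bx/(\epsilon n)$. Independent random signs are denoted by $\zeta_i$.

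### 2.1. Isomorphic properties of a truncated class

We use a consequence of Bousquet's inequality [3, Theorem 12.5]. Let $H$ be a separable class of $[0,B]$-valued functions with $Ph^2\le\sigma^2$, and let $W=\sup_H(P-P_n)h$. Then, with probability at least $1-e^{-x}$,
$$W\le2\mathbb EW+\sigma\sqrt{2x/n}+4Bx/(3n).\tag{2.1}$$

**Lemma 2.1.** *There is an absolute constant $c_1$ with the following property. Let $G$ be a countable class of nonnegative functions with $P(g-B)_+\le\tau$ on $G$. Suppose that $\mathbb E\|P_n-P\|_{V(G)_\lambda}\le K\epsilon\lambda$, where $\lambda>0$, $K\ge1$ and $c_1K\epsilon\le1/2$. For each $y\ge0$, with probability at least $1-e^{-x}$, every $g\in G$ with $P_n(g\wedge B)\le y$ satisfies*
$$Pg\le y+c_1K\epsilon(\lambda+2y)+2c_1(\theta+\tau).$$

*Proof.* Fix $\Lambda\ge\lambda$ and let $W=\sup_{h\in V(G)_\Lambda}(P-P_n)(h\wedge B)$. We have $V(G)_\Lambda\subset(\Lambda/\lambda)V(G)_\lambda$. Each $h\in V(G)_\Lambda$ satisfies
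$$Ph\le\min(\Lambda,B+\tau)\le\sqrt{\Lambda B}+\tau.$$
Symmetrization, contraction and desymmetrization give
$$\mathbb EW\le2\,\mathbb E\sup_{h\in V(G)_\Lambda}\frac1n\sum_i\zeta_ih(Z_i)\le4K\epsilon\Lambda+\frac{2(\sqrt{\Lambda B}+\tau)}{\sqrt n}.$$
Apply (2.1) with $\sigma^2=B\Lambda$, and use $2\sqrt{B\Lambda x/n}\le\epsilon\Lambda+\theta$. For an absolute $c_1$, with probability at least $1-e^{-x}$,
$$W+\tau\le c_1(K\epsilon\Lambda+\theta+\tau).$$

On this event, take $g$ with $P_n(g\wedge B)\le y$ and put $h=\min(1,\Lambda/Pg)\,g$. Since $h\le g$,
$$\min(Pg,\Lambda)=Ph\le y+W+\tau\le y+c_1(K\epsilon\Lambda+\theta+\tau).$$
For $\Lambda=\lambda+2y+2c_1(\theta+\tau)$, the right-hand side is at most $\Lambda-\lambda/2$. The minimum is therefore $Pg$, and the claim follows. ∎

### 2.2. The price of clipping

By the triangle inequality and $M(\delta_s)\le M(\delta_{s-1})$,
$$\sum_{s_0<s\le s_1}2^{s/2}r_s(f)\le(1+\sqrt2)\Gamma\le3\Gamma.\tag{2.2}$$
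Call a level $s$ *coarse* if $2^s\le n\delta$, and *fine* otherwise. At coarse levels, $\delta_s=\delta$ and $k_s^2=n\delta/2^s$. At fine levels, $\delta_s\le2^s/n$ and $k_s=1$. We measure the clipping error in $L_1$ at coarse levels and in $L_2$ at fine ones.

**Lemma 2.2.** *For every $f\in F$,*
$$Pa_f^2\le(1+\epsilon)P\tilde a_f^2+53\omega\qquad\text{and}\qquad P\tilde a_f^2\le(1+\epsilon)Pa_f^2+53\omega.$$

*Proof.* Write $r_s=r_s(f)$. We have $|a_f-\tilde a_f|\le u+v$, where
$$u=\sum_{s\text{ coarse}}(|\Delta_sf|-k_sr_s)_+,\qquad v=\sum_{s\text{ fine}}(|\Delta_sf|-r_s)_++|a_f-a_{\pi_{s_1}f}|.$$
The function $\Delta_sf$ is $(\delta_s,r_s)$-bounded, and it vanishes almost surely if $r_s=0$. A coarse summand thus has mean at most
$$\frac{\delta r_s^2}{k_sr_s}=r_s\sqrt{\delta2^s/n}.$$
A fine summand has $L_2$ norm at most $r_s\sqrt{2^s/n}$. The last term of $v$ has $L_2$ norm at most $\sqrt2M(1)D(f,T_{s_1})\le\Gamma\sqrt{2/n}$. By (2.2),
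$$Pu\le3\Gamma\sqrt{\delta/n},\qquad Pv^2\le25\Gamma^2/n.$$

Since $0\le a_f\le\sqrt B$,
$$a_f^2\le(a_f-u)_+^2+2\sqrt B\,u\le(1+\epsilon)\tilde a_f^2+2v^2/\epsilon+2\sqrt B\,u.$$
Integrate and use $6\Gamma\sqrt{B\delta/n}\le3\omega$. Exchanging $a_f$ and $\tilde a_f$ gives the second inequality. ∎

### 2.3. Upper bounds on the localized process

Let $\tilde G=\{\tilde a_f^2:f\in F\}$. This class is finite, because $\tilde a_f$ depends only on $(\pi_{s_0}f,\dots,\pi_{s_1}f)$.

**Proposition 2.3.** *There is an absolute constant $K\ge1$ such that, for $\tilde\lambda=(\omega+\theta)/\epsilon$,*
$$\mathbb E\|P_n-P\|_{V(\tilde G)_{\tilde\lambda}}\le K\epsilon\tilde\lambda.$$

*Proof.* Write $\bar\Delta_sf=[\Delta_sf]_{k_sr_s(f)}$. If $s$ is coarse and $r_s(f)>0$, put
$$e_{s,f}=\frac{|\bar\Delta_sf|}{r_s(f)}\mathbf 1_{\{|\Delta_sf|>r_s(f)\}}.$$
Otherwise put $e_{s,f}=0$. In all cases,
$$|\bar\Delta_sf|\le r_s(f)(1+e_{s,f}).\tag{2.3}$$

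At a coarse level, $e_{s,f}^2\le k_s^2$ and $Pe_{s,f}^2\le\delta$. Since $e^u\le1+(e-1)u$ on $[0,1]$,
$$\mathbb E\exp\big(2^sP_ne_{s,f}^2/\delta\big)=\big(P\exp(e_{s,f}^2/k_s^2)\big)^n\le\exp((e-1)2^s).$$
There are at most $|T_s||T_{s-1}|\le\exp(1.1\cdot2^s)$ such functions at level $s$. Thus $\xi^2=\max_{s,f}P_ne_{s,f}^2/\delta$ satisfies
$$\mathbb P(\xi^2>3+w)\le\sum_{s\ge1}e^{-w2^s}\qquad(w>0),$$
and so $\mathbb E\xi^2\le4$.

Fix $\mu>0$ for which $H=\{f:P\tilde a_f^2\le\mu\}$ is nonempty, and put $\sigma_n^2=\max_HP_n\tilde a_f^2$. At level $s$, partition $H$ according to the value of $(\pi_{s_0}f,\dots,\pi_sf)$. There are at most $2^{2^{s+1}}$ cells. In each cell choose a representative minimizing $S_s(f)=\sum_{j>s}r_j(f)$.

If $g$ represents the cell of $f$, then
$$|\tilde a_f-\tilde a_g|\le\sum_{j>s}(|\bar\Delta_jf|+|\bar\Delta_jg|).$$
The function $\tilde a_f+\tilde a_g$ is bounded by $2\sqrt B$ and has $L_2(P_n)$ norm at most $2\sigma_n$. By (2.3) and $S_s(g)\le S_s(f)$,
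$$\|\tilde a_f^2-\tilde a_g^2\|_{L_2(P_n)}\le4S_s(f)\big(\sigma_n+\xi\sqrt{B\delta}\big).\tag{2.4}$$
Also, (2.2) gives $\sum_s2^{s/2}S_s(f)\le8\Gamma$.

We use the generic chaining bound [17] in the following form. If $U\subset\mathbb R^n$ is finite, $U_s\subset U$, $|U_s|\le2^{2^{s+1}}$ and $U_{s_1}=U$, then
$$\mathbb E\max_{u\in U}\Big|\sum_i\zeta_iu_i\Big|\lesssim2^{s_0/2}\max_{u\in U}\|u\|_2+\max_{u\in U}\sum_{s=s_0}^{s_1}2^{s/2}\operatorname{dist}_2(u,U_s).$$
Apply it conditionally on the sample, using (2.4) and $\|\tilde a_f^2\|_{L_2(P_n)}\le\sqrt B\sigma_n$. Let $A=\Gamma+\sqrt{Bx}$ and $E_\mu=\mathbb E\max_H|(P_n-P)\tilde a_f^2|$. Symmetrization and $\mathbb E\sigma_n^2\le\mu+E_\mu$ yield
$$E_\mu\lesssim A\sqrt{(\mu+E_\mu)/n}+\Gamma\sqrt{B\delta/n}.$$
Now $A^2/n\le2\epsilon^2\tilde\lambda$ and $\Gamma\sqrt{B\delta/n}\le\epsilon\tilde\lambda$. Solving the inequality gives
$$E_\mu\lesssim\epsilon\big((\mu\tilde\lambda)^{1/2}+\tilde\lambda\big).$$

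Finally, every element of $V(\tilde G)_{\tilde\lambda}$ has the form $ug$, with $g\in\tilde G$, $u\le2^{-i}$ and $Pg\le2^{i+1}\tilde\lambda$ for some $i\ge0$. Setting $E_\mu=0$ when $H$ is empty, the expectation in the proposition is at most $\sum_{i\ge0}2^{-i}E_{2^{i+1}\tilde\lambda}\lesssim\epsilon\tilde\lambda$. ∎

### 2.4. A testing bound

Both lower bounds use Assouad's method [18]. Fix $b>0$, $0<\delta\le1$ and $0<\mu\le1/2$. Let $m=\lceil8n\delta\mu^2\rceil$, and take distinct points $z_0,\dots,z_m$. For $\sigma\in\{-1,1\}^m$, let $P_\sigma$ give mass $1-\delta$ to $(z_0,0)$, and mass $\delta(1\pm\mu)/(2m)$ to $(z_k,\pm b\sigma_k)$ for $1\le k\le m$.

**Lemma 2.4.** *For every estimator $\hat\sigma$ there is a $\sigma$ such that, under $P_\sigma$ and with probability at least $1/7$, $\hat\sigma$ and $\sigma$ differ in at least $m/8$ coordinates.*

*Proof.* If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is
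$$\frac{n\delta\mu}m\log\frac{1+\mu}{1-\mu}\le\frac{4n\delta\mu^2}m\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For a uniformly random $\sigma$, the expected proportion of errors is therefore at least $1/4$. This proportion lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. The same then holds for some fixed $\sigma$. ∎

## 3. Proof of Theorem A

Choose $f_0$ with $R(f_0)\le R^*+B/n$. For a fixed $[0,B]$-valued function $g$, Bernstein's inequality gives $P_ng\le(1+\epsilon)Pg+\theta$ with probability at least $1-e^{-x}$. Apply this to $a_{f_0}^2$ and $\tilde a_{f_0}^2$, and use Lemma 2.2. With probability at least $1-2e^{-x}$, we get $C_n(f_0)\le(1+3\epsilon)R(f_0)+\theta$. On that event,
$$C_n(\hat f)\le y:=(1+3\epsilon)R^*+6\theta.\tag{3.1}$$
Take $\epsilon_0=\min\{1,(2c_1K)^{-1}\}$, with $K$ from Proposition 2.3.

First, (3.1) gives $P_n(\ell_{\hat f}\wedge B)\le y$. If $\lambda^*_\epsilon<\infty$, apply Lemma 2.1 to $\ell_F$. Outside a further event of probability $e^{-x}$,
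$$R(\hat f)\le(1+C\epsilon)R^*+C(\epsilon\lambda^*_\epsilon+\theta+\tau).$$

Second, (3.1) gives $P_n\tilde a_{\hat f}^2\le y+106\omega$. Apply Lemma 2.1 to $\tilde G$ at this level, using Proposition 2.3. Outside one more event of probability $e^{-x}$,
$$P\tilde a_{\hat f}^2\le(1+C\epsilon)R^*+C(\omega+\theta+\tau).$$
By Lemma 2.2,
$$R(\hat f)\le Pa_{\hat f}^2+\tau\le(1+C\epsilon)R^*+C(\omega+\theta+\tau).$$
Both bounds on $R(\hat f)$ hold together with probability at least $1-4e^{-x}$. ∎

## 4. Proof of Theorem B

When $1/p+1/\alpha>1/2$, put $\delta_*=(n\epsilon^\kappa)^{-p/(p+\alpha)}\le1$. Then
$$\rho_n(\epsilon)=\epsilon\delta_*,\qquad n\delta_*\epsilon^\kappa=\delta_*^{-\alpha/p}\ge1.\tag{4.1}$$

**Part (1).** Take $B=1$, so that $\tau=0$, and $M(t)=t^{-1/p}$. The entropy condition provides sets $T_s$ with $D(f,T_s)\lesssim2^{-s/\alpha}$. As $2^{s_1}<2n$,
$$\Gamma\lesssim\sum_{s=s_0}^{s_1}2^{s(1/2-1/\alpha)}\min(\delta^{-1},n2^{-s})^{1/p}.\tag{4.2}$$
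We apply Theorem A with a small absolute multiple of $\epsilon$, so that its leading constant is at most $1+\epsilon$.

If $1/p+1/\alpha<1/2$, take $\delta=1/n$. The terms of (4.2) increase geometrically, so $\Gamma\lesssim n^{1/2-1/\alpha}$ and $\omega\lesssim n^{-2/\alpha}/\epsilon$.

Otherwise take $\delta=\delta_*$, and replace $x$ by $x'=\max(x,\epsilon^2n\delta)\le n$. The terms with $2^s\ge n\delta$ decrease geometrically. Those with $\epsilon^2n\delta\le2^s<n\delta$ decrease geometrically if $\alpha<2$ and increase geometrically if $\alpha>2$. In both cases (4.1) gives
$$\Gamma\lesssim\delta^{-1/p}(n\delta)^{1/2-1/\alpha}\epsilon^{1-\kappa/\alpha}=\epsilon\sqrt{n\delta}.$$
Hence $\omega\lesssim\epsilon\delta$. Since $x'/(\epsilon n)\le x/(\epsilon n)+\epsilon\delta$, part (1) follows.

**Part (2).** Use the distributions of Section 2.4 with $b\le1/2$. Let $F=\{f_\sigma\}$, where $f_\sigma(z_0)=0$ and $f_\sigma(z_k)=t\sigma_k$. We will have $0<t\le b$ and $t\mu=8\epsilon b$.

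The squared losses lie in $[0,1]$, and we may take $D(f,g)=2t\delta^{1/p}$ for $f\ne g$. The entropy condition holds if
$$m(2t)^\alpha\delta^{\alpha/p}\le1.\tag{4.3}$$
Under $P_\sigma$ we have $R^*=R(f_\sigma)\le2\delta b^2$, and each wrong sign adds $4\delta bt\mu/m$ to the risk. By Lemma 2.4, for some $\sigma$ and with probability at least $1/7$,
$$R(\hat f)\ge R^*+4\epsilon\delta b^2\ge(1+\epsilon)R^*+2\epsilon\delta b^2.$$

Choose the parameters as follows, with $b_0=b_0(\alpha)$ small.

| Range | $\delta$ | $\mu$ | $t$ | $b$ |
|---|---|---|---|---|
| $\alpha<2$ | $\delta_*$ | $8\epsilon$ | $b$ | $b_0$ |
| $\alpha>2$ and $1/p+1/\alpha>1/2$ | $\delta_*$ | $1/2$ | $16\epsilon b$ | $b_0$ |
| $1/p+1/\alpha<1/2$ | $1$ | $1/2$ | $16\epsilon b$ | $b_0n^{-1/\alpha}/\epsilon$ |

In each row $b\le b_0$ and $n\delta\mu^2\ge1/4$, so $m\le12n\delta\mu^2$. Using (4.1), the left-hand side of (4.3) is at most $768(2b_0)^\alpha$ in the first row and $3(32b_0)^\alpha$ in the others. Thus (4.3) holds for small $b_0$. In every row $\epsilon\delta b^2=b_0^2\rho_n(\epsilon)$, which proves part (2).

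**Part (3).** Let $X$ be uniform on $\{1,\dots,N\}$ and $Y=0$. Use the squared loss and the $L_p$ metric. Let $F$ consist of the constant $1/n$ and the functions $1-\mathbf 1_S$ with $|S|\le n$.

One ball of radius $u$ covers $F$ if $u\ge1$, and two suffice if $u\ge(n/N)^{1/p}$. For smaller $u$ and $N$ large,
$$\log|F|\le\log(1+(N+1)^n)\le(N/n)^{\alpha/p}\le u^{-\alpha}.$$
So this is a $(p,\alpha)$-problem with $R^*\le n^{-2}$. Some function $1-\mathbf 1_S$ vanishes on the sample, while the constant $1/n$ does not. Every empirical minimizer therefore has risk at least $1-n/N\ge1/2$. ∎

## 5. Proof of Theorem C

**Part (1).** For $|v|\le b$ and $y\in\mathbb R$, put $\bar y=[y]_b$ and
$$h(v,y)=\operatorname{sign}(v-\bar y)\big(|v-\bar y|/2b\big)^{q-1}\in[-1,1].$$
For every $u\in\mathbb R$,
$$|v-\bar y|^q+q(2b)^{q-1}h(v,y)(u-v)\le|u-y|^q.\tag{5.1}$$
If $|y|\le b$, this is convexity. If $y>b$, the left-hand side is a tangent to the convex function $u\mapsto(b-u)_+^q$, which is at most $|u-y|^q$. The case $y<-b$ is symmetric.

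We now define the procedure. For $z\in\mathbb R^d$, let $g_0(z,v)=v/b$ and $g_j(z,v)=z^j/M$ for $1\le j\le d$. Let $\Phi$ be the list of the $N$ functions
$$\phi=\pm\tfrac12[2^{-k}g_j]_1,\qquad 0\le j\le d,\quad0\le k\le\lceil\log_2(2n)\rceil.$$
Start with weights $w_0(\phi)=1$. At step $i$, put $S_i=\sum_{\phi\in\Phi} w_{i-1}(\phi)\phi$. Let $v_i(z)$ be the smallest $v\in[-b,b]$ with $S_i(z,v)\ge0$, and set $v_i(z)=b$ if there is none. Define
$$u_{i,\phi}(z,y)=h(v_i(z),y)\,\phi(z,v_i(z)),\qquad w_i(\phi)=w_{i-1}(\phi)\big(1+u_{i,\phi}(Z_i)\big).$$
The output is $\hat f=n^{-1}\sum_{i\le n}v_i$.

By continuity of $S_i(z,\cdot)$, one of three cases occurs at $v=v_i(z)$:

- $S_i=0$;
- $v=-b$, $S_i\ge0$ and $h\le0$;
- $v=b$, $S_i<0$ and $h\ge0$.

Thus $hS_i\le0$ whatever $y$ is, and the total weight never increases. All weights are positive, so $w_n(\phi)\le N$ for each $\phi$.

The function $u_{i,\phi}$ is determined by $Z_1,\dots,Z_{i-1}$, and $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$. Hence
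$$w_i(\phi)^{-1}\exp\Big(\sum_{l\le i}P(u_{l,\phi}-2u_{l,\phi}^2)\Big)$$
is a supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,
$$\sum_{i\le n}P(u_{i,\phi}-2u_{i,\phi}^2)\le L':=x+2\log N\qquad\text{for all }\phi\in\Phi.\tag{5.2}$$
Note that $L'\lesssim L$. We work on this event from now on.

For a function of $(X,Y,v)$, let $\bar P$ denote its $P$-mean at $v=v_i(X)$, averaged over $i\le n$. Put
$$Q=\bar P|v-\bar Y|^q,\qquad W=\bar Ph^2+\delta+L'/n.$$
Since $2q-2\ge q$, we have $\bar Ph^2\le Q/(2b)^q$. The assumption on the covariates gives $\bar Pg_j^2\mathbf 1_{\{|g_j|>1\}}\le\delta$ for every $j$. Therefore, for $0<\eta\le1$,
$$\bar Ph^2g_j^2\le\bar Ph^2+\delta,\qquad\bar P\big|\eta g_j-[\eta g_j]_1\big|\le\eta^2\delta.$$
Applying (5.2) with both signs and $\eta=2^{-k}$ gives
$$|\bar Phg_j|\le\frac{2L'}{n\eta}+2\eta W.$$
The number $\eta_*=\sqrt{L'/(nW)}$ lies in $[1/(2n),1]$, so an available $\eta$ lies in $(\eta_*/2,\eta_*]$. Consequently $|\bar Phg_j|\le6\sqrt{L'W/n}$ for all $j$.

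Use (5.1) with $u=\langle X,\beta\rangle$, and write $A=b+M\|\beta\|_1$. Then
$$\begin{aligned}Q&\le R^{(q)}(\beta)+6q(2b)^{q-1}A\sqrt{L'W/n}\\&\le R^{(q)}(\beta)+\frac\epsilon2(2b)^qW+\frac{18q^2(2b)^{q-2}A^2L'}{\epsilon n}.\end{aligned}$$
We have $(2b)^qW\le Q+(2b)^q(\delta+L'/n)$, $A\ge b$ and $(1-\epsilon/2)^{-1}\le1+\epsilon$. Thus
$$Q\le(1+\epsilon)R^{(q)}(\beta)+C\Big(\frac{b^{q-2}A^2L}{\epsilon n}+\epsilon\delta b^q\Big).$$
Finally, convexity gives $R^{(q)}(\hat f)\le\bar P|v-Y|^q\le Q+2^q\,\mathbb E|Y|^q\mathbf 1_{\{|Y|>b\}}$.

**Part (2).** We use the following consequence of [10, Theorem 4.2]. There are absolute constants $c_2,C_2>0$ such that, whenever $d\ge C_2m$, some $m\times d$ sign matrix $H$ satisfies
$$HB_1^d\supset c_2\big(B_\infty^m\cap\sqrt{\log(d/m)}\,B_2^m\big).\tag{5.3}$$
Here $B_p^m$ is the unit ball of $\ell_p^m$. If $d\ge2^m$, it suffices to include every sign vector as a column.

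Replace $\delta$ by $\min\{\delta,\ c_3r^2M^2\log d/(\epsilon^2nb^2)\}$, where $c_3=c_3(q)$ is chosen below. For $\epsilon_q$ small enough, $\epsilon\delta n\ge1$ still holds. It now suffices to obtain the residual term $\epsilon\delta b^q$.

Let $\gamma=q/((q-1)2^{q-1})$ and $\mu^2=16\epsilon/\gamma$; then $\mu\le1/2$ for small $\epsilon_q$. Consider the convex function
$$J(u)=\frac{1+\mu}2|b-u|^q+\frac{1-\mu}2|b+u|^q.$$
It has $J(0)=b^q$ and $J'(0)=-q\mu b^{q-1}$, so $J(u)\ge b^q$ for $u\le0$. Its minimizer $t$ solves
$$\Big(\frac{b+t}{b-t}\Big)^{q-1}=\frac{1+\mu}{1-\mu},$$
whence $0<t\le\mu b$. Since $J''\le q(q-1)(2b)^{q-2}$ on $[0,b]$, evaluating $J$ at $\mu b/((q-1)2^{q-2})$ shows that
$$J(t)\le(1-\gamma\mu^2)b^q=(1-16\epsilon)b^q.$$

Use Section 2.4 with these $b,\delta,\mu$. Then $m\le C\epsilon\delta n$. For small $\epsilon_q$, this gives $d\ge C_2m$ and $\log(d/m)\ge\frac12\log d$. Let $z_0=0$ and let $z_k$ be $M$ times the $k$th row of $H$. These points are distinct, because (5.3) forces $H$ to have rank $m$.

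We have $t\le\mu rM$ and
$$t^2m\le C\epsilon^2\delta nb^2\le Cc_3r^2M^2\log d.$$
Choose $c_3$, and then $\epsilon_q$, small enough. By (5.3), for each $\sigma$ there is a $\beta_\sigma$ with $\|\beta_\sigma\|_1\le r$ and $\langle z_k,\beta_\sigma\rangle=t\sigma_k$ for $1\le k\le m$. Under $P_\sigma$, it minimizes the risk among all functions, and its risk is at most $\delta b^q$.

Apply Lemma 2.4 to the signs of the values $\hat f(z_k)$. Each error adds at least $16\epsilon\delta b^q/m$ to the risk. For some $\sigma$, with probability at least $1/7$,
$$R^{(q)}(\hat f)\ge R^{(q)}(\beta_\sigma)+2\epsilon\delta b^q\ge(1+\epsilon)R^{(q)}(\beta_\sigma)+\epsilon\delta b^q.\qquad∎$$

*Proof of Corollary 1.2.* For the upper bound in (i), take $b=M=CK\log^{1/\nu}(en)$. By Cauchy–Schwarz and the $\psi_\nu$ tail bound, each $X^j$ is $(1/n,M)$-bounded and $\mathbb E|Y|^q\mathbf 1_{\{|Y|>b\}}\lesssim K^q/n$.

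For the lower bound in (i), take $\delta=n^{-1/2}$ and $b=M=K\log^{1/\nu}(1+\sqrt n)$. The distributions in Theorem C(2) give $Y$ and $\|X\|_\infty$ a $\psi_\nu$ norm at most $K$. The condition $r^2\log d\le\epsilon^2\sqrt n$ ensures that $\epsilon\delta n\ge1$ and that the first entry of the minimum is the smaller one.

For the upper bound in (ii), take $b=1$, $\delta=(r^2L/(\epsilon^2n))^{p/(p+2)}$ and $M=\delta^{-1/p}$. Then $M^2r^2L/(\epsilon n)=\epsilon\delta$. For the lower bound use the same parameters, which satisfy $\epsilon\delta n\ge1$. In both cases optimality follows because $L\lesssim\log d$ when $x$ is fixed and $d\ge n^2$. ∎

## 6. Remarks on the differences between envelope and individual assumptions

An empirical minimizer can exploit a small exceptional set on which two otherwise similar functions differ greatly. Assumptions on individual increments do not prevent this, since the model may contain such a pair for every sample. The second entry of (1.2) limits what any function can gain in this way.

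The same obstruction affects $\ell_1$-regularized ERM, as a variant of the spiky design of [9] shows. Let $Y=X^1$ be a random sign. Let the other coordinates be independent, equal to $2n$ with probability $(2n)^{-p}$ and zero otherwise. The moment assumptions of Corollary 1.2(ii) hold, and the first basis vector has zero risk.

A given coordinate $j\ge2$ is nonzero at the $i$th observation alone with probability at least $(2n)^{-p}/2$. If $d-1\ge2(2n)^p\log(2n)$, then with probability at least $1/2$ every observation has such a coordinate. On this event, a vector of $\ell_1$ norm $1/2$ interpolates the data. Every minimizer of the empirical risk plus a strictly increasing function of $\|\beta\|_1$ then has norm at most $1/2$. Since $\|X^j\|_{L_2}\le1$, its risk is at least $2^{-q}$. The procedure of [8, Theorem C] therefore cannot attain Corollary 1.2(ii), however its penalty is tuned.

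Our results have three limitations. First, (1.2) uses the level $B$, and its gain over $\epsilon\lambda^*_\epsilon$ requires a known upper bound on increments. Some such information is needed in general, because an entropy bound under an unknown distribution does not imply learnability [5]. Second, the lower bound in Theorem B concerns procedures with values in $F$, while that in Theorem C covers all procedures. Third, Theorem A applies at the critical exponents $\alpha=2$ and $1/p+1/\alpha=1/2$, but we have not determined the exact logarithmic factors there.
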